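# Oracle Variable Selection of Sparse ARMA Models with Nearly as Many Lags as Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chan, Ling and Yau (2020) established the oracle properties of an adaptive Lasso for ARMA$(p,q)$ models with fixed orders, at least one of which is correctly specified, and left diverging orders open. With a new initial estimator, we obtain these properties when both orders may be overspecified and the true lags may grow with the sample size $n$. We assume i.i.d. innovations, a known margin of stationarity and invertibility, and no common root. The nonzero coefficients have fixed values but arbitrary lags, and a bound on their number is known. Under a finite variance, selection is consistent whenever $n-p-q\to\infty$. Under a finite fourth moment and $\limsup(p+q)/n<1$, the estimator is root-$n$ consistent and asymptotically normal, and it is efficient in the Gaussian case. For $p=q$, no estimator can relax either condition on the orders or dispense with the bound. For almost all coefficient values, however, no bound is needed, and the number of nonzero coefficients may grow slowly, given a moment of order above two.

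*Key words and phrases:* Adaptive Lasso, ARMA model, diverging order, identifiability, oracle property, variable selection.

## 1. Introduction

An ARMA model with a few nonzero coefficients can describe dependence over very long lags, but those lags must first be found. For fixed maximal orders, Chen and Chan (2011) did so by applying the adaptive Lasso of Zou (2006) to a regression on estimated innovations. Chan, Ling and Yau (2020), henceforth CLY, penalized the conditional likelihood itself. Their Theorem 2 gives the oracle properties: the zeros are identified, and the other coefficients are estimated as accurately as if the zeros were known. It requires fixed $p$ and $q$, at least one of which is the true order. CLY pose the extension to diverging orders as an open problem.

Diverging orders are better understood for autoregressions. See Nardi and Rinaldo (2011) for the Lasso, Kazemipour et al. (2017) for error bounds in long sparse models, and Huang, Ing and Tsay (2025) for unit roots and many predictors. For mixed models, Wilms et al. (2023) let the number of series grow with the orders fixed, and estimate a representation singled out by a convex penalty. Paulin and Elvira (2026) estimate the infinite autoregressive form without identifying the ARMA coefficients. Cai (2026) selects fixed true ARFIMA orders from a slowly expanding range. We know of no oracle theorem for mixed ARMA models whose true lags may be comparable to $n$.

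The obstacle is that the information matrix has sparse null vectors when both orders are overspecified, and can be exponentially ill-conditioned even when both are correct. We show that sparse models nevertheless remain separated from their simpler competitors, uniformly over the positions of the lags. This yields oracle properties without any eigenvalue or irrepresentable condition. For $p=q$, it also gives the exact ranges of orders in which consistent selection and root-$n$ estimation are possible.

Section 2 gives the estimator, its oracle properties, and the matching impossibility results. Section 3 lets the number of nonzero coefficients grow. Section 4 reduces the search to $O(\log^3n)$ lags, and Section 5 concludes. The proofs are in the Appendix.

## 2. Lasso-Type Estimation with Diverging Orders

We observe $Y=(y_1,\ldots,y_n)'$ from the stationary solution of
$$y_t=\sum_{i=1}^p\phi_iy_{t-i}+\sum_{i=1}^q\psi_i\varepsilon_{t-i}+\varepsilon_t,\qquad \varepsilon_t=\sigma_ne_t. \tag{2.1}$$
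The $e_t$ are i.i.d. with mean zero and variance one, their law does not depend on $n$, and $\sigma_n\to\sigma\in(0,\infty)$. The orders $p,q$ and the true value $\theta_0$ of $\theta=(\phi_1,\ldots,\phi_p,\psi_1,\ldots,\psi_q)'$ may depend on $n$. Put
$$N=p+q,\qquad m=n-N.$$

Let $\phi_\theta(z)=1-\sum\phi_iz^i$, $\psi_\theta(z)=1+\sum\psi_iz^i$ and $h_\theta=\psi_\theta/\phi_\theta$. Write $\rho_\theta$ for the autocorrelation function, $S(\theta)$ for the support of $\theta$, and $d(\theta)=\deg\phi_\theta+\deg\psi_\theta$. A subscript $0$ denotes evaluation at $\theta_0$, and $s_0=|S_0|$. The parameter space is
$$\Theta(s,\delta)=\{\theta:\ |S(\theta)|\le s,\ \|\theta\|_\infty\le1/\delta,\ |\phi_\theta(z)|\ge\delta\text{ and }|\psi_\theta(z)|\ge\delta\text{ for }|z|\le1\},$$
where $s\ge1$ and $\delta\in(0,1)$ are chosen by the user, and $\delta$ is fixed.

**Assumption 1.** *For some constant $\delta_0\in(\delta,1]$ and all large $n$, $\theta_0\in\Theta(s,\delta_0)$.*

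**Assumption 2.** *The bound $s$ is fixed, and $\|\theta_0-\theta^\circ\|\to0$ for vectors $\theta^\circ$ with support $S_0$ such that $\phi_{\theta^\circ}$ and $\psi_{\theta^\circ}$ have no common root. The entries of $\theta^\circ$ lie in an unknown finite set that does not depend on $n$.*

The leading case is $\theta_0=\theta^\circ$: fixed coefficient values are placed at lags that vary arbitrarily with $n$. The stationary setting of CLY is included by taking $s=p+q$ and $\delta$ small. We do not require $\phi_p\ne0$ or $\psi_q\ne0$.

These assumptions do not make the full model regular. Represent a direction in parameter space by polynomials $a,b$ without constant terms. The asymptotic information in that direction is the mean square of $(a\psi_0+b\phi_0)/(\phi_0\psi_0)$ on the unit circle. If both orders are overspecified, it vanishes at $(a,b)=(z\phi_0,-z\psi_0)$. For an example with correct orders $p=q=k+1$, take
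$$\phi_0=1-z^k(1+z/2)/4,\qquad \psi_0=2-\phi_0 .$$
With $c=z\sum_{j=0}^k(-z/2)^j$, $a=c-z^{k+1}/4$ and $b=-c-z^{k+1}/4$, we get $a\psi_0+b\phi_0=-z^{k+1}(-z/2)^{k+1}/2$. The smallest eigenvalue is therefore $O(4^{-k})$, although both assumptions hold.

For this reason, we do not start from unrestricted least squares. Let
$$\hat\gamma(k)=\frac1{n-k}\sum_{t=1}^{n-k}y_ty_{t+k},\qquad\hat\rho(k)=\hat\gamma(k)/\hat\gamma(0).$$
For nonnegative $a_1,\ldots,a_n$, let $\mathcal M(a)$ be the largest of the averages of the first $j$ terms and of the last $j$ terms, over $m\le j\le n$. Define
$$\tau_n=\big[m^{-1/16}+\mathcal M\{y^2I(|y|>m^{1/32})\}\big]^{1/4}, \tag{2.2}$$
$$\mathcal C_n=\Big\{\theta\in\Theta(s,\delta):\max_{0\le k\le N}|\hat\rho(k)-\rho_\theta(k)|\le\tau_n\Big\}. \tag{2.3}$$
The initial estimator $\tilde\theta_n$ minimizes $d(\theta)$ over $\mathcal C_n$ and, among the minimizers, has the fewest nonzero entries. Choosing the simplest member of a confidence set is an established idea; see Donoho (1988) and Candès and Tao (2007).

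Let $\Gamma_\theta$ be the covariance matrix of $Y$ at unit innovation variance. Since the presample period need not be negligible, we use the exact profile Gaussian criterion
$$\ell_n(\theta)=n\log(Y'\Gamma_\theta^{-1}Y)+\log\det\Gamma_\theta. \tag{2.4}$$
The adaptive Lasso estimator is
$$\hat\theta_n=\arg\min_{\theta\in\mathcal C_n}\Big\{\ell_n(\theta)+\lambda_n\sum_{j=1}^N\frac{|\theta_j|}{|\tilde\theta_{jn}|}\Big\},\qquad\lambda_n\ge0, \tag{2.5}$$
where coordinates with $\tilde\theta_{jn}=0$ are held at zero. Ties are broken measurably, and both estimators are set to zero if $Y=0$ or $\mathcal C_n$ is empty. The weights are scaled as in equation (A.4) of CLY, and $\mathcal C_n$ takes the place of their shrinking parameter space. Unlike in CLY, the zeros are located by the initial estimator. The role of (2.5) is to keep them and deliver efficiency.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $n-p-q\to\infty$. Then*
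$$P(\operatorname{sgn}\hat\theta_{jn}=\operatorname{sgn}\theta_{j0}\text{ for all }j)\to1\quad\text{and}\quad\|\hat\theta_n-\theta_0\|\to_p0 .$$

Only a finite variance is needed. Both true orders are recovered along with the support.

Let $\theta_{10}$ and $\hat\theta_{1n}$ denote the subvectors indexed by $S_0$. Put $\varepsilon_t(\theta)=h_\theta(B)^{-1}y_t$, where $B$ is the backshift operator, and
$$\Sigma_n=\sigma_n^{-2}\big[E\,\partial_i\varepsilon_t(\theta_0)\,\partial_j\varepsilon_t(\theta_0)\big]_{i,j\in S_0}.$$
This is $\sigma^{-2}\Omega_1$ in the notation of CLY. For $j\in S_0$, let $A_j=\Gamma_0^{-1/2}(\partial_j\Gamma_0)\Gamma_0^{-1/2}$ and $\bar A_j=A_j-n^{-1}(\operatorname{tr}A_j)I$. With $Z=\sigma_n^{-1}\Gamma_0^{-1/2}Y$, define
$$J_n=\Big[\frac{\operatorname{tr}\bar A_i\bar A_j}{2n}\Big]_{i,j\in S_0},\qquad \xi_n=\Big[\frac{Z'\bar A_jZ}{2\sqrt n}\Big]_{j\in S_0}. \tag{2.6}$$
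Under normality, $nJ_n$ is the exact Fisher information for $\theta_{10}$ when $S_0$ is known and the variance is a nuisance parameter.

**Theorem 2.** *Suppose that the conditions of Theorem 1 hold, $s_0\ge1$ and $\lambda_n=o(\sqrt n)$. Let $a_n\in\mathbb R^{S_0}$ be nonrandom unit vectors. The eigenvalues of $\Sigma_n$ are eventually bounded away from zero and infinity, and so are those of $J_n$ if $\limsup N/n<1$.*

*(a) If, as in CLY, $y_0,y_{-1},\ldots$ are also observed and $\ell_n(\theta)$ is replaced by $\sum_{t=1}^n\varepsilon_t^2(\theta)$, then*
$$\sqrt n\,a_n'\Sigma_n^{1/2}(\hat\theta_{1n}-\theta_{10})\to_LN(0,1). \tag{2.7}$$

*(b) For criterion (2.4), let $\limsup N/n<1$ and $Ee_t^4<\infty$. Then $v_n=\operatorname{Var}(a_n'J_n^{-1/2}\xi_n)$ is bounded, and*
$$\sqrt n\,a_n'J_n^{1/2}(\hat\theta_{1n}-\theta_{10})\to_LN(0,v)$$
*along every subsequence on which $v_n\to v$. If $Ee_t^4=3$, then $v_n=1$.*

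*(c) For criterion (2.4), let $\limsup N/n<1$. Then (2.7) holds if $d_0=o(\sqrt n)$, or if $d_0=o(n)$ and $Ee_t^4<\infty$.*

Theorems 1 and 2(a) extend the oracle conclusion of CLY's Theorem 2, with the same loss and moment condition, from fixed orders to $n-p-q\to\infty$. Parts (b) and (c) use only $y_1,\ldots,y_n$. The next result shows that the restrictions on the orders, and the bound $s$, are needed.

**Theorem 3.** *Let $e_t$ be Gaussian, $p=q$ and $\delta<1/4$. Consider arbitrary estimators based on $Y$, and the sequences of models satisfying Assumptions 1 and 2 with $s\ge2$.*

*(a) If $n-p-q\not\to\infty$, no estimator selects $S_0$ consistently along all these sequences.*

*(b) If $\limsup(p+q)/n\ge1$, no estimator is root-$n$ consistent along all these sequences, even if it is given $S_0$.*

*(c) If $p\to\infty$, no single estimator selects $S_0$ consistently along all these sequences for every fixed $s$.*

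## 3. Extension to a Growing Number of Nonzero Coefficients

By Theorem 3(c), coprimality alone does not allow us to remove the fixed bound $s$. The difficulty comes from exceptional coefficient values. We give two alternatives to Assumption 2 that exclude them.

**Assumption 3.** *The polynomials $\phi_0$ and $\psi_0$ have no common root, and the entries of $\theta_0$ are multiples of $1/H_n$ for an unknown positive integer $H_n$. The bound $s=s_n$ satisfies $s\log(2sH_n)=o(\log m)$.*

For the second alternative, let $\nu$ be any product probability measure on real sequences $\beta=(\beta_1,\beta_2,\ldots)$ whose $i$th factor has a density bounded by $e^{Ci}$, for some constant $C$.

**Assumption 4.** *The nonzero entries of $\theta_0$ are $\beta_1,\ldots,\beta_{s_0}$, placed in any order at any AR or MA lags, where $s_0\ge1$ and $s_0^2\log(2s_0)=o(\log m)$.*

Under Assumption 4, we impose no sparsity bound. That is, we take $s=N$ and let $\tilde\theta_n$ minimize $|S(\theta)|$ over $\mathcal C_n$.

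**Theorem 4.** *There is a $\nu$-null set, not depending on the orders or lags, with the following property. Suppose that Assumption 1 holds, $m\to\infty$, and $E|e_t|^{2+\eta}<\infty$ for some $\eta>0$. Suppose also that Assumption 3 holds, or that Assumption 4 holds for a fixed $\beta$ outside the null set. Then:*

*(a) The conclusions of Theorem 1 hold.*

*(b) If, in addition, $\limsup N/n<1$, $Ee_t^4<\infty$, $s_0\ge1$ and $\lambda_n=O(n^c)$ for some $c<1/2$, the conclusions of Theorem 2(b) hold.*

Under Assumption 4, coprimality is automatic. If $\beta_i$ is uniform on $[-3^{-i},3^{-i}]$, for example, Assumption 1 is also automatic for $\delta<1/2$, whatever the lags.

## 4. Algorithm

For fixed $s$, a direct computation of $\tilde\theta_n$ examines $O(n^s)$ supports. Most can be discarded in advance.

1. Compute $\hat\rho(1),\ldots,\hat\rho(N)$ by the fast Fourier transform.
2. Let $\hat{\mathcal A}$ consist of the $K=\lceil\log\log n\rceil$ lags with the largest $|\hat\rho(k)|$, or of all lags if $N<K$.
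3. Let $\mathcal K$ be the set of sums of at most $K$ elements of $\hat{\mathcal A}\cup(-\hat{\mathcal A})$, with repetition.
4. Compute $\tilde\theta_n$ and $\hat\theta_n$ using only AR and MA lags in $\mathcal K$.

Step 3 is included because the autocorrelation at a true lag can be zero. Since $|\mathcal K|\le\binom{3K}{K}\le8^K=O(\log^3n)$, Step 4 involves $O(\log^{3s}n)$ problems, each in at most $s$ real variables.

**Theorem 5.** *Under the conditions of Theorem 1, $\mathcal K$ contains every true lag with probability tending to one. Theorems 1 and 2 remain valid for the screened estimator.*

## 5. Conclusion

Under Assumptions 1 and 2 with $p=q$, consistent selection is possible exactly when $n-p-q\to\infty$. In the Gaussian case, root-$n$ oracle estimation is possible exactly when $\limsup(p+q)/n<1$. We do not claim that the growth rates in Section 3 are optimal. The exponents in (2.2) were chosen to accommodate every finite-variance law, and finite-sample calibration is not studied here.

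## Appendix: Proofs

For a function on the unit circle, $\|\cdot\|$ and $\|\cdot\|_1$ are the $\ell^2$ and $\ell^1$ norms of its Fourier coefficients, and $\Pi$ is the projection onto the frequencies in $[-N,N]$. For operators, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The constant $C$ may change from line to line.

Put $\bar s=s$ under Assumption 2 or 3, and $\bar s=s_0$ under Assumption 4. Let $M=1+\bar s/\delta$, and let $k_j$ be the lag of coordinate $j$. Set $w_j=z^{k_j}\psi_0$ for an AR coordinate, $w_j=z^{k_j}\phi_0$ for an MA coordinate, and $w_0=\phi_0-\psi_0$. Then $\|w_j\|\le M$ for $j\ge1$, and
$$D(\theta):=\phi_0\psi_\theta-\phi_\theta\psi_0=w_0+\sum_{j=1}^N\theta_jw_j=\sum_{j=1}^N(\theta_j-\theta_{j0})w_j. \tag{A.1}$$
In Lemmas 1 and 2, $\theta$ may be complex. In that case, $\rho_\theta(k)$ means the $k$th Fourier coefficient of $F_\theta=|h_\theta|^2/\|h_\theta\|^2$.

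**Lemma 1.** *There is a number $W=\exp\{C\bar s\log(2\bar s)\}\ge M$, with $C$ depending only on $\delta$, that bounds the $\|\cdot\|_1$ norms of $\phi_\theta^{\pm1}$, $\psi_\theta^{\pm1}$ and $h_\theta^{\pm1}$ for all $\theta\in\Theta(\bar s,\delta)$.*

**Proof.** Write $\phi=\phi_\theta$. On the circle, $\delta\le|\phi|\le M$, so
$$1/\phi=\sum_{j\ge0}M^{-2}\bar\phi\,(1-|\phi|^2/M^2)^j .$$
The frequencies of the $j$th term are integer combinations of at most $\bar s$ lags, with multipliers bounded by $j+1$. There are at most $(2j+3)^{\bar s}$ of them. The Cauchy–Schwarz inequality and Parseval's identity give
$$\|1/\phi\|_1\le\sum_{j\ge0}(2j+3)^{\bar s/2}e^{-j\delta^2/M^2}\le(C\bar sM^2/\delta^2)^{\bar s/2+1}.$$
The same holds for $\psi_\theta$, and $\|\cdot\|_1$ is submultiplicative. ∎

The next lemma is a quantitative form, uniform in the lags, of the classical fact that $p+q$ autocorrelations determine an ARMA transfer function.

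**Lemma 2.** *(a) Let $w=T/|\chi|^2$, where $T$ is a real trigonometric polynomial of degree at most $N$, and $\chi$ is a polynomial of degree at most $2N$ with no zero in $|z|\le1$. Then, with extrema taken over the circle,*
$$\|w\|\le\sqrt2\,\frac{\max|\chi|}{\min|\chi|}\,\|\Pi w\|.$$

*(b) For $\theta\in\Theta(\bar s,\delta)$, we have $\|D(\theta)\|\le W^C\Delta^{1/2}$, where $\Delta=\max_{0\le k\le N}|\rho_\theta(k)-\rho_0(k)|$.*

**Proof.** (a) The function $\chi w=T/\bar\chi$ has no frequency above $N$. Let $w_+$ be the part of $w$ with frequencies at least $-N$. Then $\chi(w-w_+)$ also has no frequency above $N$, so the frequencies of $\chi w_+$ lie in $[-N,N]$. Those of $\chi(w_+-\Pi w)$ all exceed $N$. Hence $\chi w_+=\Pi(\chi\Pi w)$. Finally, $\|w\|^2\le2\|w_+\|^2$ because $w$ is real.

(b) The function $w=F_\theta-F_0$ has the form in (a), with $\chi=\phi_\theta\phi_0$. Since $1\le\|h_\theta\|\le W$, we have $\|\Pi w\|^2\le\Delta\|w\|_1\le2W^2\Delta$, and $W^{-4}\le F_\theta\le W^2$. Thus
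$$\|\log F_\theta-\log F_0\|\le W^C\Delta^{1/2}.$$
The positive-frequency part of this difference is $\log h_\theta-\log h_0$, where the analytic logarithms vanish at zero. The exponential is $W$-Lipschitz on the half-plane $\operatorname{Re}z\le\log W$. Therefore $\|h_\theta-h_0\|\le W^C\Delta^{1/2}$, and it remains to multiply by $\phi_\theta\phi_0$. ∎

Call $\theta$ a *rival* if $\|\theta\|_\infty\le2/\delta$, $|S(\theta)|\le\bar s$, $S(\theta)\ne S_0$, and the rule defining $\tilde\theta_n$ ranks $\theta$ no later than $\theta_0$. A rival need not be stationary. Its support cannot contain $S_0$. Put
$$\kappa=\min\Big\{1,\inf_{\theta\text{ rival}}\|D(\theta)\|\Big\},\qquad R=\max(W,1/\kappa).$$
For $u\in\mathbb R^{S_0}$, we have
$$\Big\|\sum_ju_jw_j\Big\|\ge\delta\kappa\|u\|_\infty,\qquad \min_{j\in S_0}|\theta_{j0}|\ge\kappa/M. \tag{A.2}$$
Indeed, if $|u_i|=\|u\|_\infty>0$, then $\theta_0-(\theta_{i0}/u_i)u$ is a rival, which gives the first bound. Setting one nonzero entry of $\theta_0$ to zero gives the second. The first bound extends to complex $u$ by taking real and imaginary parts.

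**Lemma 3.** *Under Assumptions 1 and 2, $R=O(1)$. Under the conditions of Theorem 4, $R=m^{o(1)}$.*

The proof uses the fact that only boundedly many linear relations among the exponents matter. This is familiar in the study of lacunary polynomials; see Filaseta, Granville and Schinzel (2008).

**Proof.** Let $S$ be the support of a rival.

*Assumption 2.* First suppose that $\theta_0=\theta^\circ$. If $\theta\in\mathbb R^S$ and $D(\theta)=0$, coprimality gives $(\phi_\theta,\psi_\theta)=(c\phi_0,c\psi_0)$ for a polynomial $c$ with $c(0)=1$. Since $d(\theta)\le d_0$, we get $c=1$, contradicting $S\not\supseteq S_0$. Thus
$$w_0\notin\operatorname{span}\{w_j:j\in S\}. \tag{A.3}$$
The distance from $w_0$ to this span is determined by the Gram matrix of these at most $s+1$ vectors. Each Gram entry is a signed sum of boundedly many products of two numbers from a fixed finite set. Only finitely many Gram matrices occur as $n$ and $S$ vary, so the distances are bounded away from zero.

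In general, replacing $\theta^\circ$ by $\theta_0$ changes $D(\theta)$ by $o(1)$, uniformly over rivals. Hence $\liminf\kappa>0$.

*Assumption 3.* Again (A.3) holds, and the $H_nw_j$ are integer vectors. Choose a basis of the span from among them. The squared distance from $H_nw_0$ to the span is a ratio of Gram determinants. The numerator is a positive integer, and the denominator is at most $(H_nM)^{2s}$. Therefore $\kappa\ge(H_nM)^{-s-1}$, and $R=m^{o(1)}$.

*Assumption 4.* Write $r=s_0$. Almost surely, the $\beta_i$ are algebraically independent over $\mathbb Q$. A pair of polynomials with such nonzero coefficients is coprime. Indeed, a common root would be algebraic over the AR coefficients, and would make one MA coefficient algebraic over the remaining coefficients.

Suppose that $D(\theta)=0$ and $|S(\theta)|\le r$. By Euclid's algorithm, the reduced pair $(\phi_0,\psi_0)$ has coefficients in $\mathbb Q(\theta)$. This field therefore has transcendence degree at least $r$, so $\theta$ has exactly $r$ nonzero entries, which are algebraically independent. Its polynomials are then coprime, and $\theta=\theta_0$. This proves (A.3).

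Consider the matrix whose columns are the coefficient vectors of $w_0$ and of $w_j$, $j\in S$. Let $l_i$ be the lag of $\beta_i$, let $l'_1,\ldots,l'_{|S|}$ be the lags in $S$, and put $l_0=l_0'=0$. The entries are affine functions of $\beta$ with integer coefficients. Up to zero rows and row order, these functions are determined by $|S|$, the AR or MA types of the coordinates, and which of the equations
$$l_i+l'_j=l_{i'}+l'_{j'}$$
hold. There are at most $(r+1)^4$ such equations, in at most $2r$ unknowns. Those that hold are determined by a basis chosen from among them. Hence there are at most $(r+1)4^r(r+1)^{8r}\le(r+1)^{11r}$ patterns.

For each pattern, choose a basis among the columns $w_j$, $j\in S$, over the field of rational functions in $\beta$. By (A.3), adjoining $w_0$ gives a matrix with a nonzero maximal minor $P_*$. This is an integer polynomial of degree at most $r+1$. Replacing $w_0$ by $D(\theta)$ leaves the minor unchanged, so Hadamard's inequality gives
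$$|P_*(\beta)|\le M^r\|D(\theta)\|,\qquad\theta\in\mathbb R^S. \tag{A.4}$$

A nonzero integer polynomial of degree at most $g$, evaluated at independent variables with densities at most $L$, has modulus below $t^g$ with probability at most $2gLt$, for $0<t\le1$. To see this, factor it in its last variable. Conditionally on the other variables, each monic linear factor has modulus below $t$ with probability at most $2Lt$. The leading coefficient is handled by induction.

Take $L=e^{Cr}$ and $t=(r+1)^{-11r-3}/L$. The probability that some pattern has $|P_*(\beta)|<t^{r+1}$ is at most $2(r+1)^{-2}$. By the Borel–Cantelli lemma and (A.4), almost every $\beta$ satisfies
$$\kappa\ge c(\beta)\exp\{-Cr^2\log(2r)\},\qquad c(\beta)>0,$$
simultaneously for all $r$ and all lags. Thus $R=m^{o(1)}$. ∎

From now on, a quantity is called *negligible* if its product with $R^C$ tends to zero in probability for every fixed $C$. For a fixed process and divisor $n$, uniform convergence of sample autocovariances is due to Hannan (1974). We need varying models, divisor $n-k$, and an observable error bound.

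**Lemma 4.** *Under the conditions of Theorem 1 or 4, $\tau_n$ is negligible and $\max_{k\le N}|\hat\rho(k)-\rho_0(k)|=o_p(\tau_n)$.*

**Proof.** For a nonnegative stationary sequence, the maximal ergodic inequality gives $P\{\mathcal M(a)>x\}\le2Ea_1/x$. Hence
$$\tau_n^4=m^{-1/16}+O_p\{Ey_1^2I(|y_1|>m^{1/32})\}.$$
Write $h_0=\sum\alpha_jz^j$. Then $y_1^2$ is at most $W^2$ times a convex combination of the $\varepsilon_t^2$, so it is uniformly integrable when $W$ is bounded. Under Theorem 4, the expectation is at most $CW^{2+\eta}m^{-\eta/32}$. In both cases, $\tau_n$ is negligible.

Let $b=m^{1/8}$ and $\zeta_t=\varepsilon_tI(|\varepsilon_t|>b)$. Set $\varepsilon_t^*=\varepsilon_t$ if $|\varepsilon_t|\le b$. Otherwise, let $\varepsilon_t^*$ be an independent draw from the law of $\varepsilon_t$ given $|\varepsilon_t|\le b$. The sequence $\varepsilon^*$ is i.i.d. and independent of $\zeta$, with mean $\mu=O(1/b)$ and variance $\sigma_*^2\to\sigma^2$. Put
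$$x_t=\sum_j\alpha_j(\varepsilon^*_{t-j}-\mu),\qquad u_t=\sum_j|\alpha_j|(2|\zeta_{t-j}|+|\mu|).$$
Then $|y_t-x_t|\le u_t$, $Eu_t=O(W/b)$, and $u$ is independent of $x$. Considering $u_t\le1$ and $u_t>1$ separately gives
$$(y_t-x_t)^2\le2y_t^2I(|y_t|>m^{1/32})+(1+2m^{1/16}+2x_t^2)u_t .$$
The last term has mean $O(W^3m^{-1/16})$. Thus $\mathcal M\{(y-x)^2\}=O_p(W^3\tau_n^4)$, while $\mathcal M(x^2)+\mathcal M(y^2)=O_p(W^2)$. By the Cauchy–Schwarz inequality, the sample autocovariances of $x$ and $y$ differ by $O_p(W^3\tau_n^2)$, uniformly over $k\le N$.

Fix $k\le N$ and let $j=n-k$. Changing $\varepsilon_i^*$ changes $\sum_{t=1}^jx_tx_{t+k}$ by at most
$$c_i=4b^2W\sum_{t=1}^j(|\alpha_{t-i}|+|\alpha_{t+k-i}|),$$
and $\sum_ic_i^2\le64b^4W^4j$. The bounded differences inequality (McDiarmid, 1989) bounds the probability of a deviation $x$ from the mean by $2\exp(-2x^2/\sum c_i^2)$. It extends to the present series by uniform convergence. Consequently,
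$$P\{|\hat\gamma_x(k)-E\hat\gamma_x(k)|>W^2m^{-1/8}\}\le2\exp(-jm^{-3/4}/32).$$
The sum of these bounds over $j\ge m$ tends to zero. Since $E\hat\gamma_x(k)=\sigma_*^2\|h_0\|^2\rho_0(k)$ and $\|h_0\|\ge1$, we obtain
$$\max_{k\le N}|\hat\rho(k)-\rho_0(k)|=O_p(W^3\tau_n^2)=o_p(\tau_n).\qquad∎$$

We also use standard facts on quadratic forms; compare de Jong (1987). A proof is included for the exact versions needed.

**Lemma 5.** *Let $Q=Q_n=(q_{tu})$ be symmetric finite-rank operators on $\ell^2(\mathbb Z)$, and let $X_n=e'Qe-\operatorname{tr}Q$.*

*(a) $E|e'Qe|\le\|Q\|_*$. If $Ee_t^4<\infty$, then $\operatorname{Var}X_n=2\|Q\|_F^2+(Ee_t^4-3)\sum q_{tt}^2$.*

*(b) If $Q$ has rank $O(n)$ and bounded norm, then $X_n=o_p(n)$.*

*(c) Suppose that $\|Q\|_F=O(1)$, $\|Q\|\to0$ and $\operatorname{Var}X_n\to v$. If $Ee_t^4<\infty$ or $Q$ has zero diagonal, then $X_n\to_LN(0,v)$.*

**Proof.** Part (a) follows from the spectral decomposition and direct expansion. Now replace $e_t$ by a standardized truncation. In (b), the spectral decomposition shows that this changes $X_n/n$ by an arbitrarily small amount in $L^1$. In (c), it changes $X_n$ by an arbitrarily small amount in $L^2$. Both bounds are uniform in $n$, so we may take $e_t$ bounded. Then (b) follows from (a).

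For (c), we may also take the index set finite, by approximation in Frobenius norm. Let $L$ be the strictly lower triangular part of $Q$. Then $X_n$ is the sum of the martingale differences $q_{tt}(e_t^2-1)+2e_t(Le)_t$. Their fourth moments sum to at most $C\|Q\|^2\|Q\|_F^2\to0$. Their conditional variances sum to a constant plus
$$4Ee_1^3\sum_tq_{tt}(Le)_t+4\|Le\|^2,$$
which has variance at most $C\|L\|^2\|Q\|_F^2$.

For any integer $g$, divide the indices into at most $g+1$ consecutive blocks, so that the rows of $Q$ in each block have total squared norm at most $\|Q\|_F^2/g+\|Q\|^2$. Outside its diagonal blocks, $L$ is a sum of at most $g$ rectangular submatrices of $Q$. Hence
$$\|L\|\le(\|Q\|_F^2/g+\|Q\|^2)^{1/2}+g\|Q\| .$$
Thus $\|L\|\to0$, and the martingale central limit theorem applies. ∎

**Proof of Theorems 1 and 4(a).** The following statements hold with probability tending to one. By Lemma 4, $\theta_0$ satisfies the constraint in (2.3) with $\tau_n/2$ in place of $\tau_n$. By Lemma 2, every $\theta\in\mathcal C_n$ with $|S(\theta)|\le\bar s$ satisfies
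$$\|D(\theta)\|\le R^C\tau_n^{1/2}<\kappa,$$
and so is not a rival. The initial estimator has at most $\bar s$ nonzero entries and ranks no later than $\theta_0$. Therefore $S(\tilde\theta_n)=S_0$.

Both estimators thus belong to $\mathcal C_n\cap\mathbb R^{S_0}$. By (A.1) and (A.2), this set lies in a ball
$$\mathcal B=\{\theta\in\mathbb R^{S_0}:\|\theta-\theta_0\|\le R^C\tau_n^{1/2}\}.$$
The radius is negligible. By (A.2), the $S_0$-coordinates of each point in $\mathcal B$ have the true signs and modulus at least $\kappa/(2M)$. ∎

**Proof of Theorems 2 and 4(b).**

*Step 1: information bounds.* Let $g_j=w_j/(\phi_0\psi_0)$, the $j$th derivative of $\log h_\theta$ at $\theta_0$. Then $\Sigma_n$ is the Gram matrix of $\{g_j:j\in S_0\}$. By (A.2), its eigenvalues lie in $[R^{-C},R^C]$.

For $u\in\mathbb R^{S_0}$, put $g=\sum u_jg_j$, $c=n^{-1}\sum u_j\operatorname{tr}A_j$ and $w=|h_0|^2(2\operatorname{Re}g-c)$. If $T_n(w)$ is the $n\times n$ Toeplitz matrix of $w$, then
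$$2n\,u'J_nu=\|\Gamma_0^{-1/2}T_n(w)\Gamma_0^{-1/2}\|_F^2\ge W^{-4}m\|\Pi w\|^2 .$$
Lemma 2(a) applies with $\chi=\phi_0^2$ and
$$T=2\operatorname{Re}\Big(\overline{\phi_0\psi_0}\sum u_jw_j\Big)-c|\phi_0\psi_0|^2.$$
Since $g(0)=0$, we also have $\|w\|\ge W^{-2}\|g\|$. Therefore $u'J_nu\ge R^{-C}(m/n)\|u\|^2$. The bound $\|J_n\|\le R^C$ follows from $\|A_j\|\le R^C$.

*Step 2: local expansion.* With probability tending to one, $\mathcal B$ lies in the interior of $\Theta(\bar s,\delta)$ relative to $\mathbb R^{S_0}$, because $\delta<\delta_0$. On $\mathcal B$, the functions $|h_\theta|^{\pm2}$ and their first three derivatives in $\theta$ are bounded by $R^C$. In particular, $\rho_\theta(k)$ is $R^C$-Lipschitz, uniformly in $k$.

Suppose that, for a positive definite $J$ with $\|J^{\pm1}\|\le R^C$ and a vector $\xi=O_p(R^C)$, the quantities
$$n^{-1/2}\nabla\ell_n(\theta_0)+2\xi\quad\text{and}\quad\sup_{\mathcal B}\|n^{-1}\nabla^2\ell_n-2J\| \tag{A.5}$$
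are negligible. The penalty is linear on $\mathcal B$, with gradient of norm at most $\lambda_nR^C$, and $\lambda_n/\sqrt n$ is negligible. Comparing the objective at $\hat\theta_n$ and $\theta_0$ gives $\|\hat\theta_n-\theta_0\|=O_p(R^Cn^{-1/2})$.

Since $\tau_n\ge n^{-1/64}$, the constraint in (2.3) is inactive at $\hat\theta_n$ with probability tending to one. The first-order condition then shows that
$$\sqrt n(\hat\theta_{1n}-\theta_{10})-J^{-1}\xi\quad\text{is negligible}. \tag{A.6}$$

*Step 3: part (a).* Here $R$ is bounded. Divide the objective by $\sigma_n^2$. On the neighborhood $\|\theta-\theta_0\|_\infty\le1/(2sW)$ in $\mathbb R^{S_0}$, expand $1/\psi_\theta$ geometrically around $1/\psi_0$. The coefficients of $1/h_\theta$ and of its first three derivatives are then dominated by one sequence of bounded $\ell^1$ norm. Thus the third derivatives of the loss are uniformly $O_p(n)$.

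At $\theta_0$, the Hessian entries are quadratic forms in $e$ of rank $O(n)$ and bounded norm. Their means form $2n\Sigma_n$, because the derivatives of $\varepsilon_t(\theta)$ involve only the past. By Lemma 5(b), the quantities in (A.5) are negligible with
$$J=\Sigma_n,\qquad \xi_j=n^{-1/2}\sum_{t=1}^ne_t\,g_j(B)e_t.$$
These forms have zero diagonal, operator norm $O(n^{-1/2})$ and covariance matrix $\Sigma_n$. Lemma 5(c) and (A.6) give (2.7).

*Step 4: part (b) and Theorem 4(b).* The norm of a Toeplitz matrix is bounded by the supremum of its symbol. Hence $\Gamma_\theta^{\pm1}$ and their first three derivatives have norm at most $R^C$ on $\mathcal B$. The derivatives of $\log(Y'\Gamma_\theta^{-1}Y)$ are polynomials in ratios of the corresponding quadratic forms. It follows that $\|\nabla^3\ell_n\|\le nR^C$ on $\mathcal B$.

Let $A_{ij}=\Gamma_0^{-1/2}(\partial_i\partial_j\Gamma_0)\Gamma_0^{-1/2}$. At $\theta_0$,
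$$\partial_i\ell_n=-\frac n{Z'Z}Z'\bar A_iZ,$$
$$\partial_i\partial_j\ell_n=n\frac{Z'(A_iA_j+A_jA_i-A_{ij})Z}{Z'Z}-n\frac{(Z'A_iZ)(Z'A_jZ)}{(Z'Z)^2}+\operatorname{tr}(A_{ij}-A_iA_j).$$
We can write $Z=Ue$ with $UU'=I$. By Lemma 5, each quadratic form above differs from its trace by $n$ times a negligible term. This needs only a finite variance when $R$ is bounded. Replacing the forms by their traces turns the Hessian into $2nJ_n$.

With four moments, $\xi_n=O_p(R^C)$, so (A.6) holds with $(J,\xi)=(J_n,\xi_n)$. Moreover, $a_n'J_n^{-1/2}\xi_n=e'Qe$, where
$$\operatorname{tr}Q=0,\qquad\|Q\|_F^2=1/2,\qquad\|Q\|\le R^Cn^{-1/2}.$$
Parts (a) and (c) of Lemma 5 give the assertions.

*Step 5: part (c).* Write $Y=\sigma_n[H_-,H]e$, separating the innovations with $t\le0$ from those with $1\le t\le n$. Then $H$ and $H^{-1}$ are the triangular Toeplitz matrices of $h_0$ and $1/h_0$.

The ARMA recursion shows that $H_-$ has rank at most $d_0$, and this persists near $\theta_0$ in $\mathbb R^{S_0}$. Taking limits of difference quotients, $\partial_jH_-$ has rank at most $2d_0$. All these operators have bounded norm. Since $\Gamma_0=HH'+H_-H_-'$ and $U=\Gamma_0^{-1/2}[H_-,H]$, we obtain
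$$U'A_jU=G_j+G_j'+(\text{an operator of bounded norm and rank }O(d_0)).$$
Here $G_j=H^{-1}\partial_jH$ is the strictly lower triangular Toeplitz matrix of $g_j$, padded with zeros. Hence $\operatorname{tr}A_j=O(d_0)$, and
$$U'\bar A_jU=G_j+G_j'+E_j,\qquad\operatorname{tr}E_j=0,\qquad\|E_j\|_*+\|E_j\|_F^2=O(d_0).$$
Under either condition of (c), Lemma 5(a) gives $e'E_je=o_p(\sqrt n)$. Also,
$$|n^{-1}\operatorname{tr}G_iG_j'-(\Sigma_n)_{ij}|\le n^{-1}\|dg_i/dz\|\,\|g_j\|=O(d_0/n).$$
Thus $J_n=\Sigma_n+o(1)$. Up to $o_p(1)$, $\xi_n$ is a vector of zero-diagonal forms with covariance $\Sigma_n+o(1)$ and operator norms $O(n^{-1/2})$. In particular, $\xi_n=O_p(1)$, so (A.6) holds as in Step 4. Lemma 5(c) gives (2.7). ∎

**Proof of Theorem 3.** For (a) and (b), consider
$$y_t=ay_{t-p}+\varepsilon_t+b\varepsilon_{t-p}.$$
The sample splits into independent blocks according to $t$ modulo $p$. Along the subsequences used below, eventually $n\le3p$. There are then $m^+=\max(m,0)$ blocks of length three, and the others have length at most two.

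(a) Take a subsequence on which $m^+$ is bounded. Compare $(a,b)=(2/5,0)$ with $(0,1/2)$, choosing the innovation variances so that $Ey_t^2=1$. Both have $\rho(p)=2/5$, so the short blocks have the same laws. The remaining blocks are boundedly many copies of two fixed nonsingular normal laws. The total variation distance is therefore bounded away from one, while the supports differ.

(b) Take a subsequence on which $m^+=o(n)$. We have
$$\rho(p)=a+\frac{b(1-a^2)}{1+2ab+b^2},$$
whose derivative in $b$ is nonzero at $(1/2,1/2)$. There is thus a smooth curve $a\mapsto(b,\sigma)$ through $(a,b,\sigma)=(1/2,1/2,1)$ on which $Ey_t^2$ and $\rho(p)$ are constant.

On this curve, compare $a=1/2$ with $a=1/2+t_n$, where $t_n=(m^++\sqrt n)^{-1/2}$. Both sequences satisfy the assumptions. Their Kullback–Leibler divergence is $O(m^+t_n^2)=O(1)$, so no test separates them consistently. A root-$n$ consistent estimator would do so, because $\sqrt n\,t_n\to\infty$.

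(c) Suppose that such an estimator exists. For $x\in(1,2)$ and positive integers $k<l$, consider
$$\phi(z)=1-z^k/2,\qquad\psi(z)=1-2^{-x}z^l,\qquad\sigma=1. \tag{A.7}$$
If $x$ is irrational, the roots of the two polynomials have different moduli, so they are coprime.

If $x=l/k$ in lowest terms, their greatest common divisor is $1-cz$, where $c=2^{-1/k}$. The reduced polynomials $\sum_{j<k}(cz)^j$ and $\sum_{j<l}(cz)^j$ define a fixed coprime model in $\Theta(k+l,1/4)$. The estimator must select its support, which differs from the support of (A.7), with probability tending to one.

Let $\mathcal U_j$ be the set of $x$ for which, for some $n\ge j$ and $k<l\le p$, the estimator misses the support of (A.7) with probability greater than $1/2$. This set contains all rationals in $(1,2)$. It is open, because the Gaussian law of $Y$ is continuous in $x$ in total variation. By Baire's theorem, $\bigcap_j\mathcal U_j$ contains an irrational $x$. For this $x$, we obtain a sequence satisfying Assumptions 1 and 2 with $s=2$ on which selection fails with probability greater than $1/2$ infinitely often. This is a contradiction. ∎

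**Proof of Theorem 5.** We adapt the classical positive-kernel proof of Kronecker's approximation theorem. For $\eta\in(0,1)$, let
$$\mathcal A_\eta=\{1\le k\le N:|\rho_0(k)|>\eta\}.$$
By Lemma 1, $|\mathcal A_\eta|\le W^2/\eta$. By Lemma 4, with probability tending to one, any lag ranked at or above a member of $\mathcal A_\eta$ belongs to $\mathcal A_{\eta/2}$. Since $K\to\infty$, we get $P(\mathcal A_\eta\subset\hat{\mathcal A})\to1$.

Replacing $z$ by $e^{i\omega}z$ gives a complex parameter with entries $e^{ik_j\omega}\theta_{j0}$ and autocorrelations $e^{ik\omega}\rho_0(k)$. Put
$$G(\omega)=\prod_{k\in\mathcal A_\eta}\cos^2(k\omega/2).$$
If $G(\omega)\ge1-\eta^2$, these autocorrelations are within $2\eta$ of $\rho_0(k)$ for all $k\le N$. Lemma 2(b) and (A.2) then give $|e^{ik_j\omega}-1|\le C\sqrt\eta$ for $j\in S_0$. Fix $\eta$ so small that this implies $\cos(k_j\omega)\ge1/2$.

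The set $\{G\ge1-\eta^2/2\}$ has normalized measure at least some $c>0$ that does not depend on $n$. To see this, partition the torus with coordinates $(k\omega)_{k\in\mathcal A_\eta}$ into boundedly many small cubes. Take a cube whose preimage has the largest measure, and translate that preimage by minus one of its points. Consequently, for a large fixed integer $r$,
$$\frac1{2\pi}\int_{-\pi}^{\pi}G(\omega)^r\cos(k_j\omega)\,d\omega\ge\frac c2(1-\eta^2/2)^r-(1-\eta^2)^r>0 .$$
Thus each true lag $k_j$ is a frequency of $G^r$, and hence a sum of at most $r|\mathcal A_\eta|$ elements of $\pm\mathcal A_\eta$. This number is bounded, so all true lags belong to $\mathcal K$ with probability tending to one. On that event, screening leaves $\mathcal C_n\cap\mathbb R^{S_0}$ unchanged, and the proofs of Theorems 1 and 2 apply. ∎
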